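# The Limits of Large-Margin Classifier Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sun, Cheng and Liu (2017) proposed to select an accurate and stable linear classifier from a list of convex losses. We determine how much any such selection can achieve for two Gaussian classes. The list is enlarged to all calibrated convex losses, and the choice may depend on both the training sample and the true distribution. With $n$ observations and $d$ features, where $d\to\infty$ and $d\le n^{1-\epsilon}$, we show that the smallest attainable squared displacement from the Bayes boundary is a fraction $(1-\log n/d)_++o_P(1)$ of that of least squares. This bounds the generalization error of every selection rule, and the decision boundary instability of every symmetric one. For $d\le n^{1/8}$ we find the improvement over least squares with its exact constant: it is worth $\min\{d,\ \log n+\kappa d^{1/3}\}$ features. Exact recovery has a sharp threshold at $d=\log n$. Below it, some strongly convex loss returns the Bayes boundary itself, and above it no calibrated convex loss does.

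## 1 Introduction

A large-margin classifier minimizes the average of a convex function of the margins. Least squares, logistic regression and the support vector machine all have this form, and a user has to choose among them. Sun, Cheng and Liu (2017) argued that the choice should reflect both the generalization error (GE) and the variability of the fitted hyperplane, which they called decision boundary instability (DBI). Their algorithm screens a list of losses by cross-validation and keeps the survivor with the smallest estimated DBI. They present it as a substitute for an ideal procedure that judges the fitted candidates on an unlimited test set.

In the literature, limits on the performance of convex losses are usually proved for a loss fixed before sampling. Efron (1975) compared logistic regression with discriminant analysis for Gaussian classes. When $d$ is proportional to $n$, Mai and Liao (2019) and Taheri et al. (2020a) showed that least squares is the best fixed loss for these classes, and Mai and Liao also covered linear combinations of finitely many fits. Taheri et al. (2020b) treated other binary models. In regression, Feng et al. (2024) identified the convex loss of smallest asymptotic variance and estimated it from data. Compton and Schramm (2026) proved a barrier to exact recovery for convex losses chosen independently of the sample. These results do not bound the best fit over *all* losses on *one* sample, which is the quantity that limits selection. The set of estimates generated by a whole class of criteria was studied geometrically, in regression, by Gilstein and Leamer (1983).

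In this article, we compute that quantity in the Gaussian model that Sun et al. use for illustration. Let $D_n^*$ be the smallest squared displacement from the Bayes boundary that any calibrated convex loss produces on the sample, and let $D_n^{LS}\approx\sigma^2d/n$ be that of least squares. We prove that

$$D_n^*=\frac{\sigma^2}{n}\big\{(d-\log n)_++o_P(d)\big\}.$$

Thus an unlimited list of losses and an unlimited test set together are worth $\log n$ features to first order. For $d\le n^{1/8}$ we obtain the finer statement

$$D_n^{LS}-D_n^*=\frac{\sigma^2}{n}\,\min\{d,\ \log n+\kappa d^{1/3}\}\,\{1+o_P(1)\},$$

with an explicit constant $\kappa$. We also construct losses that return the Bayes boundary exactly when $d$ is below $\log n$. In fixed dimension, a suitable loss can even place the boundary at a prescribed position almost $\sqrt{n/\log n}$ standard errors away.

The main step is to reduce the search over losses to a convex problem over monotone vectors. This extends the asymptotic linearity of rank statistics (Jurečková, 1969) to all monotone scores at once, including scores concentrated on a few extreme ranks. We analyze the reduced problem by Gaussian comparison (Gordon, 1988; Thrampoulidis et al., 2014). The term $\log n$ is the statistical dimension of the monotone cone (Amelunxen et al., 2014). The same logarithm governs whether the convex hull of a random walk contains the origin (Eldan, 2014; Tikhomirov and Youssef, 2017; Kabluchko et al., 2017). The term $d^{1/3}$ comes from the cube-root behavior of isotonic estimators, for which we use the level-set method of Groeneboom (1985).

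The article proceeds as follows. Section 2 defines the attainable boundaries. Section 3 gives the lower bound and the exact gain, and Section 4 treats exact recovery. Section 5 is a brief discussion. All proofs are in the Appendix.

## 2 Large-Margin Classifiers and Attainable Boundaries

Let $(X_i,Y_i)\in\mathbb R^d\times\{1,-1\}$, $i=1,\dots,n$, be independent copies of $(X,Y)$. We write $|\cdot|$ for the Euclidean norm, and $\phi,\Phi$ for the standard normal density and distribution function. Logarithms are natural. The following conditions are in force throughout.

(G1) The classes are equally likely and $X\mid Y\sim N(Y\mu,I_d)$, where $m=|\mu|>0$ is fixed.

(G2) The dimension $d=d_n$ satisfies $2\le d\le n^{1-\epsilon_0}$ for a fixed $\epsilon_0>0$.

Let $\mathcal L$ be the class of convex $L:\mathbb R\to\mathbb R$ that are differentiable at $0$ with $L'(0)<0$. These are exactly the classification-calibrated convex losses (Bartlett et al., 2006). A large-margin classifier is a minimizer $\theta=(b,w)$ of

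$$\frac1n\sum_{i=1}^nL\big(Y_i(b+w^TX_i)\big)+\frac\lambda2|w|^2,\qquad\lambda\ge0.\tag{1}$$

Rotate the axes so that $\mu=(0,\dots,0,m)^T$, making $\{x_d=0\}$ the Bayes boundary. The boundary of $\theta$ is described by

$$\delta=(b,w_1,\dots,w_{d-1})^T/w_d\in\mathbb R^d,$$

with $|\delta|=\infty$ if $w_d=0$. Its height over the Bayes boundary is $S_d=-(1,X_{(-d)}^T)\delta$, where $X_{(-d)}$ consists of the first $d-1$ coordinates of $X$. Hence $|\delta|^2$ is its mean squared displacement. For a procedure with output $\hat\delta$, we use the sampling version of DBI, on which formula (9) of Sun et al. is based:

$$DBI=E\big[\mathrm{Var}(S_d\mid X_{(-d)})\big]=E|\hat\delta-E\hat\delta|^2 .$$

Any selection step is repeated on each training sample, and DBI is infinite if $\hat\delta$ has no second moment.

The displacement also determines accuracy. The test error of $\theta$ is $\frac12\sum_\pm\Phi\{-(mw_d\pm b)/|w|\}$. For $w_d>0$ and small $\delta$, Taylor expansion shows that it equals

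$$\Phi(-m)+\tfrac12m\phi(m)|\delta|^2+O(|\delta|^4),\tag{2}$$

uniformly in $d$.

**Definition 1** *The attainable set $\mathcal A_n$ consists of the $\delta$ of all minimizers of (1) with $\lambda=0$ and $L\in\mathcal L$. Its subset $\mathcal A_n^+$ uses only continuously differentiable, strongly convex losses, whose minimizers are unique. The set $\mathcal A_n^{pen}$ allows every $L\in\mathcal L$ and every $\lambda\ge0$. The displacement of ideal selection is*
$$D_n^*=\inf\{|\delta|^2:\delta\in\mathcal A_n\}.$$

We write $D_n^{LS}$ for the value of $|\delta|^2$ under $L(u)=(1-u)^2$ and $\lambda=0$, and we put

$$\sigma^2=1+m^{-2}.$$

**Toy Example:** Section 5.1 of Sun et al. takes $d=2$ and $m^2=1.28$. Then $\sigma^2d/n\approx3.563/n$, which is their value for the DBI of least squares.

## 3 Limits of Classifier Selection

In this section, we first bound every selection rule and then find the exact gain of the ideal one.

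### 3.1 A Lower Bound for Every Selection Rule

**Theorem 1** *Suppose that $d\to\infty$. Then*

$$nD_n^*/\sigma^2=(d-\log n)_++o_P(d),\qquad nD_n^{LS}/\sigma^2=d+o_P(d).\tag{3}$$

*The first statement remains true with $\mathcal A_n^+$ in place of $\mathcal A_n$. If the penalty is also selected, then*

$$nm^2\inf\{|\delta|^2:\delta\in\mathcal A_n^{pen}\}\ge(d-\log n)_+-o_P(d).\tag{4}$$

Least squares therefore matches ideal selection to first order if and only if $d/\log n\to\infty$. The constant $m^{-2}$ in (4) is that of the mean difference rule $b=0$, $w=\sum_iY_iX_i$, which exploits the identity covariance.

A *selection rule* is any measurable choice of a loss and a corresponding minimizer. It may use the training data, outside data and $\mu$. Reflecting the features in the Bayes boundary and exchanging the labels preserves the model, and changes each fitted $\delta$ into $-\delta$. We call a rule *symmetric* if its output changes in the same way. Cross-validation errors, test errors and estimated DBIs are unaffected by this operation. In particular, the algorithm of Sun et al. is symmetric whenever its fits are unique.

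**Corollary 1** *Suppose that $d\to\infty$ and $\lambda=0$. Every selection rule satisfies*

$$GE-\Phi(-m)\ge\frac{m\phi(m)}2\cdot\frac{\sigma^2}n\big\{(d-\log n)_+-o(d)\big\},$$

*and every symmetric selection rule satisfies*

$$DBI\ge\frac{\sigma^2}n\big\{(d-\log n)_+-o(d)\big\}.$$

*If $\lambda$ is also selected, both bounds hold with $m^{-2}$ in place of $\sigma^2$.*

### 3.2 The Exact Gain over Least Squares

For large $d$, the remainder in (3) hides the gain from selection. To describe it, let $B$ be a two-sided standard Brownian motion, and define

$$c_B=E\max_{t\in\mathbb R}\{B(t)-t^2/2\},\qquad\kappa=2\sqrt3\,(2\pi)^{1/3}c_B\,\sigma^{-2/3}.$$

Janson et al. (2010) computed $c_B\approx0.9962$, so $\kappa\approx6.37\,\sigma^{-2/3}$.

**Theorem 2** *Suppose that $d\to\infty$ and $d\le n^{1/8}$. Then*

$$\frac{n(D_n^{LS}-D_n^*)/\sigma^2}{\min\{d,\ \log n+\kappa d^{1/3}\}}\xrightarrow{P}1.$$

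*The same holds with $\mathcal A_n^+$ in place of $\mathcal A_n$.*

There are three regimes. Up to $d=\log n$, selection removes all of the error to first order. For $\log n\le d\ll\log^3n$, it removes the error of $\log n$ features. For $d\gg\log^3n$, it removes that of $\kappa d^{1/3}$ features. In the proof, the logarithm comes from the extreme margins and the cube root from the central ones. By (2), the theorem also gives the gain in test error from an unlimited test set.

### 3.3 Relationship with Other Lower Bounds

Information bounds of Cramér–Rao or minimax type concern rules that see only the training sample. They do not apply when the loss is tuned with outside information. Theorem 1 is instead a property of the set of fitted classifiers on a typical sample, so it holds regardless of how the choice is made. The matching constructions use $\mu$. They establish sharpness and are not proposed as estimators.

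## 4 Exact Recovery

Theorem 1 suggests that the error might vanish entirely below $d=\log n$. The next result confirms this. Let $N_n$ be a sum of independent Bernoulli variables with means $1,1/2,\dots,1/n$.

**Theorem 3** *(i) If $\limsup d/\log n<1$, then $P(0\in\mathcal A_n^+)\to1$.*

*(ii) For all $3\le d\le n$, with or without (G2), and every nonrandom $\delta$,*

$$P(\delta\in\mathcal A_n)\le2P(N_n\ge d)+2\Phi(m)^n.$$

*The right side tends to zero if $\liminf d/\log n>1$.*

In fixed dimension, the same freedom can move the boundary far from the truth.

**Theorem 4** *Let $d$ be fixed, and let $\delta_n$ be any nonrandom sequence with $|\delta_n|^2\log n\to0$. Then $P(\delta_n\in\mathcal A_n^+)\to1$.*

**Toy Example Continuation:** In the example above, least squares has squared displacement of order $1/n$. With probability tending to one, the same sample gives displacement zero under one strongly convex loss, and squared displacement $1/\log^2n$ under another. So the variation across losses can be far larger than the variation across samples that DBI measures.

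## 5 Discussion

For Gaussian classes, the value of selecting a convex loss is governed by the ratio $d/\log n$. When it is large, neither a longer list nor a better criterion improves on least squares to first order. When it is small, the class of convex losses is rich enough to reproduce the Bayes boundary. Since unpenalized fits are affine equivariant, the results for $\lambda=0$ extend to any common nonsingular covariance, with displacement measured after whitening.

Several questions remain. We have not shown that the restriction $d\le n^{1/8}$ in Theorem 2 is necessary, and for selected penalties we prove only the lower bound (4). Our lower bounds cover nonincreasing losses, but the losses we construct are, like least squares, not monotone. The exact gain within the nonincreasing class is left open, as is the case of $d$ proportional to $n$.

## Appendix: Technical Details

### A.1. Notation and Tools

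Let $U_i$ be the last coordinate of $Y_iX_i$, let $W_i$ be its first $d-1$ coordinates, and put $V_i=(Y_i,W_i)$. Then $U_i\sim N(m,1)$, $W_i\sim N(0,I_{d-1})$ and $Y_i$ are independent. The margins of $\theta$ are $w_dM_i$, where

$$M_i=U_i+\delta^TV_i .$$

Relabel the sample so that $U_1<\dots<U_n$. The $V_i$ remain i.i.d. and independent of $U=(U_i)$. Let $V$ and $W$ be the matrices with rows $V_i^T$ and $W_i^T$, and now write $Y$ for the vector of labels. Sample means are $\bar U$ and $\bar V$. Put $T_i=U_i-m$, $[k]=\{1,\dots,k\}$ and $\bar k=\min(k,n-k)$, and let

$$\mathcal C=\{a\in\mathbb R^n:a_1\ge\dots\ge a_n\},\qquad r=\sqrt{d/n}\,\log n .$$

We write $A\prec B$ if, for some constant $C$, the bound $|A|\le(\log n)^CB$ holds with probability tending to one, simultaneously over all indices in question. We discard events of vanishing probability without comment.

Standard sub-Gaussian bounds give

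$$\max_i|T_i|\le2\sqrt{\log n},\quad\max_i|V_i|\le\sqrt d\log n,\quad|\bar V|\le r,\quad\|V^TV/n-I\|\le r.$$

A union bound over sets $S$, signs and a $1/2$-net of the unit sphere gives

$$\sum_{i\in S}\pm V_i\prec\sqrt{\#S\,(d+\#S)}.\tag{A.1}$$

Uniformly over intervals $J$, the count $\#\{i:T_i\in J\}$ and its mean are each $\prec$ one plus the other. Also $\phi(u)/\Phi(-|u|)$ lies between $1/2$ and $1+|u|$, and $\sum_iT_i1\{T_i\le u\}+n\phi(u)\prec\sqrt n$ uniformly in $u$. Hence, with $\ell_k=\sum_{i\le k}(\bar U-U_i)$ and $1\le k<n$,

$$n\phi(T_k)\prec\bar k,\qquad\ell_k\prec\bar k,\qquad\ell_k-n\phi(T_k)\prec\sqrt n.\tag{A.2}$$

Let $Q$ be the projection onto $U^\perp$, and define

$$e=Q\mathbf 1/|Q\mathbf 1|,\qquad c_n=\bar U\,|Q\mathbf 1| .$$

Direct calculation gives $c_n=\sigma^{-1}\sqrt n\{1+O_P(n^{-1/2})\}$. Moreover, $e$ is a constant vector minus $\beta_nT/\sqrt n$, where $\beta_n\to1/\sigma$ in probability. In particular, $e$ is strictly decreasing.

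The least squares fit has $w_d\delta=(V^TQV)^{-1}V^TQ\mathbf 1$ and $w_d=n\bar U|U|^{-2}\{1+O_P(d/n)\}$. Therefore

$$nD_n^{LS}/\sigma^2=|V^Te|^2\{1+O_P(r)\},\qquad|V^Te|^2=|\xi|^2+O_P(1),\tag{A.3}$$

where $\xi=W^Te\sim N(0,I_{d-1})$.

We use two published results.

**Proposition 1** *(Gordon, 1988; Thrampoulidis et al., 2014, Theorem II.1 and display (21)) Let $G\in\mathbb R^{n\times p}$, $g\in\mathbb R^n$ and $\zeta\in\mathbb R^p$ have independent standard normal entries. For compact sets $\mathcal Z,\mathcal V$ and continuous $\psi$, put*

$$F_1=\min_{z\in\mathcal Z}\max_{v\in\mathcal V}\{z^TGv+\psi(z,v)\},\qquad F_2=\min_{z\in\mathcal Z}\max_{v\in\mathcal V}\{|z|\zeta^Tv-|v|g^Tz+\psi(z,v)\}.$$

*Then $P(F_1<c)\le2P(F_2\le c)$ for all $c$. If the sets are convex and $\psi$ is convex-concave, then also $P(F_1>c)\le2P(F_2\ge c)$.*

**Proposition 2** *(Kabluchko et al., 2017, Theorem 2.1) Let $S_1,\dots,S_n$ be partial sums of exchangeable vectors in $\mathbb R^p$, with $n>p$ and $S_n=0$. If any $p$ of $S_1,\dots,S_{n-1}$ are almost surely linearly independent, then*
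$$P(0\in\mathrm{conv}\{S_1,\dots,S_{n-1}\})=2P(N_n\in\{p+2,p+4,\dots\}).$$

Say that $a\in\mathbb R^n$ is *ordered by* $\delta$ if $M_i<M_j$ implies $a_i\ge a_j$, and *strictly ordered* if it implies $a_i>a_j$. Let $\delta'$ be $\delta$ without its first coordinate.

**Lemma 1** *(i) If $\delta\in\mathcal A_n^{pen}$ and $|\delta|\le r$, then some $a\ne0$ ordered by $\delta$ satisfies $W^Ta=(U^Ta)\delta'$. If $\delta\in\mathcal A_n$, we may take $V^Ta=0$ and $U^Ta=0$.*

*(ii) Suppose that $\sum_iM_i>0$, and that some $a$ strictly ordered by $\delta$ satisfies $V^Ta=0$ and $U^Ta=0$. Then $\delta$ is in the closure of $\mathcal A_n^+$. If the $M_i$ are distinct, then $\delta\in\mathcal A_n^+$.*

**Proof.** (i) Since $|V\delta|\le2r\sqrt n$, the $M_i$ have positive mean and take both signs. The objective at a minimizer is at most $L(0)$, so Jensen's inequality and $L'(0)<0$ make the mean margin nonnegative. Thus $w_d>0$. Optimality gives $a_i\in-\partial L(w_dM_i)$ with $Y^Ta=0$, $W^Ta=n\lambda w_d\delta'$ and $U^Ta=n\lambda w_d$. This vector is ordered by $\delta$, and it is positive at each negative margin.

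(ii) Choose a monotone graph that passes through the points $(M_i,-a_i)$, is vertical at tied margins, is linear between margins, and has slope one beyond them. It is the subdifferential of a strongly convex $L$, and $(\delta,1)$ is stationary for (1) with $\lambda=0$. This minimizer is unique because $(V,U)$ has full column rank.

Without ties, $L$ is continuously differentiable. Stationarity gives $\sum_iL'(M_i)M_i=0$, while $\sum_i\{L'(M_i)-L'(0)\}M_i>0$. Hence $L'(0)<0$. With ties, mollify $L$. The minimizers converge to $(\delta,1)$, and the same argument shows that the mollified losses eventually belong to $\mathcal L$. ∎

### A.2. The Effect of Reordering the Margins

We may assume $\epsilon_0\le1/8$. We distinguish the *low* range $d\le n^{1/8}$, where we set $h=d/\sqrt n$, from the *high* range $d>n^{1/8}$, where we set $h=n^{-\epsilon_0/4}$. In both, $r\prec h$ and $d/(nh)\le h$.

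A *lower set* for $\delta$ is a set $I$ with $M_i\le M_j$ whenever $i\in I$ and $j\notin I$. For a lower set of size $k$, $1\le k<n$, put

$$R_k=\sum_{i\in I}V_i-\sum_{i\le k}V_i+\ell_k\delta .$$

**Lemma 2** *The following bounds hold uniformly over $|\delta|\le r$ and its lower sets. In the low range, $R_k\prec h^{1/4}\sqrt{d\bar k}$. In the high range, if $\bar k>dh$, then $R_k\prec\sqrt{d\bar kh}$ and $\#(I\triangle[k])\prec\bar kh$.*

**Proof.** Let $t$ be the $k$th smallest value of $T_i+\delta^TV_i$, and let $u=T_k$.

*Step 1.* We show that

$$t-u\prec h,\qquad\#(I\triangle[k])\prec1+\bar kh.\tag{A.4}$$

In the low range, every $|\delta^TV_i|$ is at most $h\log^2n$, and so is $|t-u|$. Each index in $I\triangle[k]$ has $|T_i-u|\le2h\log^2n$. The number of such indices is $\prec1+hn\phi(u)\prec1+\bar kh$.

In the high range, let $j$ count the indices with $|\delta^TV_i|>h$. By (A.1) and $r\prec h^2$, we have $jh\prec h^2\sqrt{j(d+j)}$. Hence $j+1\prec dh^2\le\bar kh$. The value $t$ lies in $[T_{k-j}-h,\,T_{k+j}+h]$. The interval $[T_{k-j},T_{k+j}]$ has normal probability $\prec(j+1)/n$, and $1/\phi\prec n/\bar k$ on it, so its length is $\prec h$. Apart from the $j$ exceptions, indices in $I\triangle[k]$ again have $T_i-u\prec h$. This proves (A.4).

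*Step 2.* We show that $R_k\prec\sqrt{d(1+\bar kh)}$. If $\bar k\le d/h$, apply (A.1) to $I\triangle[k]$, whose size is $\prec d$. The remaining term satisfies

$$\ell_k\delta\prec\bar k\sqrt{d/n}\le\sqrt{d\bar kh}.\tag{A.5}$$

Now let $\bar k>d/h$. First regard $(\delta,t,u)$ as nonrandom, with $|u|\le3\sqrt{\log n}$ and $t-u\prec h$. In the original order of the sample, the vectors

$$Z_i=V_i\big(1\{T_i+\delta^TV_i\le t\}-1\{T_i\le u\}\big)$$

are i.i.d. We have $\phi(u+x)\le\phi(u)\exp(|ux|)$, and $\delta^TV_i$ is sub-Gaussian with parameter $r$. Expanding $\Phi(t-\delta^TV_i)$ about $t$ therefore gives $EZ_i+\phi(u)\delta\prec rh\phi(u)$.

For a unit vector $v$, conditioning on $V_i$ and applying Cauchy–Schwarz gives $E|v^TZ_i|^q\le C^qq!\,\nu$ for all integers $q\ge2$, where $\nu\prec h\phi(u)$. Take an $n^{-3}$-net of the triples $(\delta,t,u)$, of size at most $n^{4d+8}$, and a $1/2$-net of the vectors $v$. Bernstein's inequality yields, on the net,

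$$\sum_iZ_i+n\phi(u)\delta\prec\sqrt{dhn\phi(u)}+d+rhn\phi(u).\tag{A.6}$$

Rounding a triple to the net, or resolving ties at $t$, affects only indices within $n^{-2}$ of one of the two rounded thresholds. For a fixed threshold, the probability of $10d$ or more such indices is at most $n^{-10d}$. So there are fewer than $20d$ affected indices throughout the net, and by (A.1) they contribute $\prec d$. Thus (A.6) holds for all triples. Together with (A.2) and $d<\bar kh$, it gives $R_k\prec\sqrt{d\bar kh}$.

*Step 3.* In the high range $\bar kh\ge dh^2\ge1$, so the proof is complete. In the low range, Step 2 suffices when $\bar k>k_0:=h^{-1/2}/\log^2n$. For smaller $k$, condition on $T_{k+1}$, with $|T_{k+1}|\le2\sqrt{\log n}$. The $k$ lower points are then independent truncated normals, so $T_{k+1}-T_k\le x$ has probability at most $Ckx\sqrt{\log n}$ for $x\le1$. With $x=2h\log^2n$, the sum of these bounds over $k\le k_0$ tends to zero. The upper end is symmetric. Hence $I=[k]$ whenever $\bar k\le k_0$, and (A.5) applies. ∎

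Let $a$ be ordered by $\delta$, and let $a^\circ\in\mathcal C$ be its decreasing rearrangement. With $p_k=a_k^\circ-a_{k+1}^\circ\ge0$, there are nested lower sets $I_k$ such that $a=a_n^\circ\mathbf 1+\sum_kp_k\mathbf 1_{I_k}$. Summation by parts and Cauchy–Schwarz give

$$\sum_kp_k\ell_k=(\bar U\mathbf 1-U)^Ta^\circ,\qquad\sum_kp_k\sqrt{\bar k}\le C\sqrt{\log n}\,|a|.\tag{A.7}$$

Sorting is a contraction in Euclidean norm, so

$$|U^T(a-a^\circ)|\le2|V\delta||a|\le4r\sqrt n\,|a|.\tag{A.8}$$

In the low range, Lemma 2 and (A.7) give

$$V^T(a-a^\circ)+\{(\bar U\mathbf 1-U)^Ta^\circ\}\delta\prec\sqrt d\,h^{1/4}|a|.\tag{A.9}$$

### A.3. Reduction to a Convex Problem

Define

$$\mathcal K=\{a\in\mathcal C:U^Ta=0,\ e^Ta=1\}.$$

For nonzero $a\in\mathcal C\cap U^\perp$, we have $c_ne^Ta=(\bar U\mathbf 1-U)^Ta=\sum_kp_k\ell_k>0$. Hence $\mathcal K$ is a compact convex base of this cone. In the low range, let $\eta=\sqrt d\,h^{1/4}(\log n)^C$ for a large constant $C$. Since $d\le n^{1/8}$,

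$$\eta\sqrt d=d^{5/4}n^{-1/8}(\log n)^C=o(d^{1/3}).\tag{A.10}$$

**Lemma 3** *In the low range, the following hold with probability tending to one.*

*(i) For each $\delta\in\mathcal A_n$ with $|\delta|\le r$, some $a\in\mathcal K$ satisfies $|V^Ta-c_n\delta|\le\eta|a|$.*

*(ii) For each strictly decreasing $a\in\mathcal K$ with $|V^Ta|+\eta|a|\le c_nr$, some $\delta$ in the closure of $\mathcal A_n^+$ satisfies the same inequality.*

**Proof.** For any vector $a$, write $\tilde a=a-\{U^Ta/(n\bar U)\}\mathbf 1$, so that $U^T\tilde a=0$.

(i) Take $a$ from Lemma 1(i), and put $x=\widetilde{a^\circ}$. By (A.8), $|x-a^\circ|\le Cr|a|$ and $V^T(x-a^\circ)\prec h|a|$. Also $(\bar U\mathbf 1-U)^Ta^\circ=c_ne^Tx$. Thus (A.9) gives $|V^Tx-c_n(e^Tx)\delta|\le\eta|x|$. Divide by $e^Tx>0$.

(ii) For $|\delta|\le r$, let $\Pi(\delta)$ be the convex hull of those permutations of $a$ that are ordered by $\delta$. Consider the correspondence

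$$\delta\mapsto\{\delta+V^T\tilde x/c_n:x\in\Pi(\delta)\}.$$

It has a closed graph and nonempty compact convex values. By (A.8), (A.9) and convexity, its values lie within $\eta|a|/c_n$ of $V^Ta/c_n$, and hence in the ball of radius $r$. Kakutani's theorem gives a fixed point $\delta$. There, some $x\in\Pi(\delta)$ has $V^T\tilde x=0$. The vector $\tilde x$ is strictly ordered by $\delta$, so Lemma 1(ii) applies. ∎

### A.4. An Isotonic Likelihood Ratio

Let $g\sim N(0,I_n)$ be independent of $U$. For $\tau\ge0$, define

$$\Lambda(\tau)=\max\{2g^Tz-|z|^2:\tau e+z\in\mathcal C\}=|g|^2-\mathrm{dist}^2(\tau e+g,\mathcal C).$$

This function is concave, and it is nondecreasing because $e\in\mathcal C$. Its maximizer $\hat z$ satisfies

$$|\hat z|^2\le\Lambda(\tau),\qquad\mathbf 1^T(\hat z-g)=0,\qquad\Lambda'(\tau)=2e^T(\hat z-g).\tag{A.11}$$

The first relation holds because $t\hat z$ is feasible for $0\le t\le1$. The second holds because $\mathcal C$ is invariant under adding constants. The third follows by differentiating the squared distance.

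**Lemma 4** *We have $E\Lambda(0)=\sum_{k\le n}1/k$ and $\Lambda(0)=\{1+o_P(1)\}\log n$. If $\tau\to\infty$ and $\tau\le n^{1/8}$, then*
$$\Lambda(\tau)=\{1+o_P(1)\}(\log n+\kappa\tau^{2/3}).$$

**Proof.** We condition on $U$. The gradient of $\Lambda$ in $g$ is $2\hat z$, so the Gaussian Poincaré inequality gives $\mathrm{Var}\,\Lambda\le4E\Lambda$. It suffices to compute the mean.

Put $\rho=\tau\beta_n$. We may replace $\tau e$ by $f=-\rho T/\sqrt n$, since they differ by a constant vector. For $f+z\in\mathcal C$,

$$2g^Tz-|z|^2=2\int\sum_i\big(1\{f_i+z_i>y\}-1\{f_i>y\}\big)(g_i+f_i-y)\,dy .$$

Each level set of $f+z$ has the form $[k]$. The smallest $k$ maximizing $\sum_{i\le k}(g_i+f_i-y)$ is nonincreasing in $y$, so all levels can be maximized simultaneously. With $S_k=\sum_{i\le k}g_i$ and $k_y=\#\{i:f_i>y\}$, we obtain

$$E\Lambda=2\int E\max_{0\le k\le n}\Big\{S_k-\sum_{i\in[k]\triangle[k_y]}|f_i-y|\Big\}\,dy.\tag{A.12}$$

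*Extreme levels.* Let $y_0=\rho\log n/\sqrt n$. For $|y|>y_0$, we have $k_y\in\{0,n\}$ and $|f_i-y|=|y|\{1+o(1)\}$ uniformly. Kac's (1954) identity states that $E\max_{0\le k\le n}(S_k-yk)=\sum_{k=1}^nE(S_k-yk)_+/k$. After integration, the two tails contribute

$$\{1+o(1)\}\sum_{k=1}^n\frac2kE(g_1-y_0\sqrt k)_+^2\tag{A.13}$$

to (A.12). For $\tau=0$, there is no approximation and the total is $\sum_k1/k$. For $\tau\to\infty$, the sum in (A.13) is $\log y_0^{-2}+O(1)=\log n-O(\log\rho+\log\log n)$.

*Central levels.* Substitute $y=-\rho x/\sqrt n$ and $S_k=\sqrt nB(k/n)$. Let $\Phi_n$ be the empirical distribution function of the $T_i$. The remaining contribution is $2\rho\int_{|x|\le\log n}\Gamma_n(x)dx$, where

$$\Gamma_n(x)=E\max_k\{B(k/n)-\rho J_{n,x}(k/n)\},\qquad J_{n,x}(t)=\int_{\Phi_n(x)}^t\{\Phi_n^{-1}(v)-x\}dv .$$

Define $J_x$ with $\Phi$ in place of $\Phi_n$, and put $\Gamma(x)=E\max_{0\le t\le1}\{B(t)-\rho J_x(t)\}$. Each of $J_{n,x}$ and $J_x$ is an integral from $0$ minus its minimum. Hence

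$$\sup_{x,t}|J_{n,x}(t)-J_x(t)|\le2\int_0^1|\Phi_n^{-1}-\Phi^{-1}|=2\int|\Phi_n-\Phi|=O_P(n^{-1/2}).$$

Since $J_{n,x}$ is linear between grid points, discretization costs $O(\sqrt{\log n/n})$. Replacing $\Gamma_n$ by $\Gamma$ therefore changes the contribution by $o_P(1)$.

We have $J_x''=1/\phi(\Phi^{-1})\ge1$, so Brownian scaling gives $\Gamma(x)\le c_B\rho^{-1/3}$. Rescale $t-\Phi(x)$ by $\rho^{2/3}$. The drift then converges locally uniformly to $t^2/\{2\phi(x)\}$ and stays above $t^2/2$. By dominated convergence,

$$\rho^{1/3}\Gamma(x)\to c_B\,\phi(x)^{1/3}\quad\text{as }\rho\to\infty.$$

To control large $x$, put $v=|t-\Phi(x)|$. Then $|\Phi^{-1}(t)-x|\ge\min\{v/\phi(x/2),|x|/2\}$, and so $J_x(t)\ge\frac v2\min\{v/\phi(x/2),|x|/2\}$. Treating the parabolic and linear drifts separately gives

$$\Gamma(x)\le C\{\phi(x/2)/\rho\}^{1/3}+C/(\rho|x|).$$

The central contribution is consequently

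$$\{1+o_P(1)\}\,2c_B\rho^{2/3}\int\phi^{1/3}+O(\log\log n).$$

Finally, $\int\phi^{1/3}=\sqrt3(2\pi)^{1/3}$ and $\rho/\tau\to1/\sigma$ in probability. ∎

### A.5. Proof of Theorem 2

Let $s_n=\log n+\kappa d^{1/3}$. Passing to subsequences, assume that $d/\log n\to\gamma\in[0,\infty]$. Then $d/s_n\to\gamma$ as well.

Write $a\in\mathcal K$ as $e+z$, with $z\perp e$. Conditionally on $(U,\xi)$, the process $W^Ta$ has the law of $\xi+G^Tz$, where $G$ is an independent Gaussian matrix. We apply Proposition 1 under this conditioning. Since $\xi^T\zeta=O_P(\sqrt d)$ and $|\zeta|^2=d+O_P(\sqrt d)$, we have, uniformly in $t\ge0$,

$$|\xi+t\zeta|^2=|\xi|^2+o_P(\log n)+t^2\{d+o_P(d+\log n)\}.\tag{A.14}$$

*Step 1: no loss gains more.* If $\gamma\le1$, the required bound follows from $D_n^*\ge0$ and (A.3). For $\gamma>1$, we show that

$$\min_{a\in\mathcal K}\{|W^Ta|-2\eta|a|\}\ge\big[\,|\xi|^2-\{1+o_P(1)\}s_n\big]^{1/2}.\tag{A.15}$$

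Take $\mathcal V$ to be the unit sphere. The objective of $F_2$ becomes $\big|\xi+|z|\zeta\big|-2\eta\sqrt{1+|z|^2}-g^Tz$. By (A.10) and (A.14), it is at least $\omega-g^Tz$, where

$$\omega=(A_0^2+A_1^2|z|^2)^{1/2},\qquad A_0^2=|\xi|^2-o_P(s_n),\qquad A_1^2=d-o_P(d).$$

We may take $A_1\le\min(A_0,\sqrt d)$. For every $\tau>0$, the vector $\tau z$ is feasible for $\Lambda(\tau)$, so $g^Tz\le\tau|z|^2/2+\Lambda(\tau)/(2\tau)$. Choose $\tau=A_1^2/\omega\le\sqrt d$. By Lemma 4, $\Lambda(\sqrt d)=\{1+o_P(1)\}s_n<A_1^2$. Therefore

$$\omega-g^Tz\ge\frac\omega2\Big\{1-\frac{\Lambda(\sqrt d)}{A_1^2}\Big\}+\frac{A_0^2}{2\omega}\ge A_0\Big\{1-\frac{\Lambda(\sqrt d)}{A_1^2}\Big\}^{1/2}.$$

Proposition 1 gives (A.15). By Lemma 3(i), every $\delta\in\mathcal A_n$ with $|\delta|\le r$ has $c_n^2|\delta|^2\ge|\xi|^2-\{1+o_P(1)\}s_n$. The same bound is immediate for $|\delta|>r$. By (A.3), the gain is at most $\{1+o_P(1)\}s_n$.

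*Step 2: a feasible point.* If $\gamma=\infty$, let $\tau^2=d$. Otherwise let $\tau^2=\beta\log n$, for a constant $\beta>0$ chosen below. Let $\hat z$ attain $\Lambda(\tau)$. Let $P_0$ project onto $\mathrm{span}(\mathbf 1,U)=\mathrm{span}(\mathbf 1,e)$, and put $z_1=(I-P_0)\hat z$. Then

$$2g^Tz_1-|z_1|^2\ge\Lambda(\tau)-|P_0g|^2=\{1+o_P(1)\}s_n,\qquad|z_1|^2\le\Lambda(\tau).\tag{A.16}$$

Write $\tau e+\hat z=\tau_1e+z_1+\alpha\mathbf 1$. Let $e_c$ be $e$ minus its mean, so that $|e_c|\to1/\sigma$ in probability. By (A.11),

$$(\tau_1-\tau)|e_c|^2=g^Te_c+\Lambda'(\tau)/2.$$

Concavity and Lemma 4 give $0\le\Lambda'(\tau)\le\{\Lambda(\tau)-\Lambda(0)\}/\tau=o_P(\tau)$. Thus $\tau_2:=\tau_1+1=\tau\{1+o_P(1)\}$. Set $z=z_1/\tau_2$. For a sufficiently large constant $C_1$, the vector $e+z$ belongs to

$$\mathcal K'=\{a\in\mathcal K:a-e/n\in\mathcal C,\ |a|\le C_1\}.$$

This set is compact and convex, depends only on $U$, and consists of strictly decreasing vectors.

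*Step 3: some loss attains the gain.* Take $\mathcal Z=\mathcal K'-e$, and let $\mathcal V$ be the unit ball. Then $F_1$ has the law of $\min_{\mathcal K'}|W^Ta|$. At the point from Step 2, $F_2\le H_+$, where $H=\big|\xi+|z|\zeta\big|-g^Tz$.

If $\gamma=\infty$, use (A.14), (A.16) and $\sqrt{x^2+y}\le x+y/(2x)$ to obtain

$$H\le|\xi|-\{1-o_P(1)\}\frac{s_n}{2\sqrt d}.$$

As $s_n=o(d)$, this gives $H_+^2\le|\xi|^2-\{1-o_P(1)\}s_n$.

If $\gamma<\infty$, use instead $\sqrt{d(1+|z|^2)}\le\tau_2(1+|z|^2)/2+d/(2\tau_2)$. This gives

$$H\le\sqrt{\log n}\,\Big\{\frac{\beta+\gamma-1}{2\sqrt\beta}+o_P(1)\Big\}.\tag{A.17}$$

Take $\beta=\gamma-1$ if $\gamma>1$, and take $\beta$ arbitrarily small if $\gamma\le1$.

In every case, the second part of Proposition 1 shows the following. For each $\epsilon>0$, with probability tending to one,

$$\min_{a\in\mathcal K'}|W^Ta|^2\le|\xi|^2-(1-\epsilon)\min(d,s_n).$$

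The minimizer of smallest norm is bounded and independent of $Y$, so it has $|V^Ta|^2=|W^Ta|^2+O_P(1)$. Lemma 3(ii), (A.10) and (A.3) now give the required gain within $\mathcal A_n^+$. ∎

### A.6. Proofs of Theorem 1 and Corollary 1

The statement for least squares is (A.3). For the lower bounds we need only consider $|\delta|\le r$. Take $a$ from Lemma 1(i), so that $W^Ta=(U^Ta)\delta'$.

*Low range.* Here (3) follows from Theorem 2. For (4), we may assume $\gamma>1$. By (A.8) and (A.9),

$$|W^Ta^\circ-\bar U(\mathbf 1^Ta)\delta'|\le\eta|a|.\tag{A.18}$$

Repeat Step 1 of Section A.5 with $e$ replaced by $\pm\mathbf 1/\sqrt n$ and with $z\in\mathcal C\cap\mathbf 1^\perp$. The bound on $g^Tz$ still holds, because $\tau z$ is feasible for $\Lambda(0)$. To apply Proposition 1, restrict $z$ to a ball and let its radius increase. The probability bound does not depend on the radius. By homogeneity and continuity, for all $x\in\mathcal C$,

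$$|W^Tx|\ge2\eta|x|+\{d-\log n-o_P(d)\}^{1/2}\,|\mathbf 1^Tx|/\sqrt n .$$

Comparing this at $x=a^\circ$ with (A.18) shows that $\mathbf 1^Ta\ne0$ and proves (4).

*High range.* In $a=a_n^\circ\mathbf 1+\sum_kp_k\mathbf 1_{I_k}$, replace $I_k$ by $[k]$ whenever $\bar k>dh$, and call the result $x$. Lemma 2, (A.5), (A.7) and (A.8) give

$$x-a\prec\sqrt h\,|a|,\qquad W^Tx-\bar U(\mathbf 1^Ta)\delta'\prec\sqrt{dh}\,|a|.\tag{A.19}$$

The vector $x$ is nonincreasing after deletion of at most $2dh$ coordinates. Let $\mathcal S$ be the set of unit vectors with this property. For a given deleted set $S$, the supremum of $g^Tx$ is at most $|g_S|$ plus the norm of the isotonic projection of $g_{S^c}$. By Lemma 4, its mean is at most $\sqrt{2dh}+\sqrt{1+\log n}$. Gaussian concentration and a union bound over $S$ give $\max_{\mathcal S}g^Tx\prec\sqrt{dh}$.

Proposition 1 now yields $\min_{\mathcal S}|W^Tx|\ge\{1-o_P(1)\}\sqrt d$. By (A.19),

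$$\bar U\,|\mathbf 1^Ta|\,|\delta|\ge\{1-o_P(1)\}\sqrt d\,|a|.$$

The inequality $|\mathbf 1^Ta|\le\sqrt n|a|$ proves (4). If $\lambda=0$, then $U^Ta=0$, so $\bar U|\mathbf 1^Ta|\le c_n|a|$. This proves the lower bound in (3), and least squares attains it. ∎

For Corollary 1, note that the test error depends only on $(b/|w|,w_d/|w|)$, and is bounded away from $\Phi(-m)$ outside any neighborhood of $(0,1)$. By (2), $|\delta|^2\ge t$ therefore forces an excess error of at least $\{1-o(1)\}m\phi(m)t/2$ as $t\to0$. Apply Theorem 1 and take expectations. For a symmetric rule, $\hat\delta$ and $-\hat\delta$ have the same law, so $DBI=E|\hat\delta|^2$. ∎

### A.7. Proofs of Theorems 3 and 4

We use the following observation. If $S_k$ is a random walk in a fixed dimension whose steps have mean zero and identity covariance, then $\{S_k/\sqrt k\}$ is almost surely dense. Indeed, by the central limit theorem, each open ball is visited infinitely often with positive probability. By the Hewitt–Savage law, that probability is one.

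**Proof of Theorem 3(i).** Pass to a subsequence with $\gamma<1$, and choose $\beta<1-\gamma$. Step 2 of Section A.5 and (A.17) do not require $d\to\infty$. They give $a=e+z\in\mathcal K'$ with $H\le-c\sqrt{\log n}$ for a constant $c>0$. We modify $a$ to satisfy the intercept equation $Y^Ta=0$.

The vector $a$ depends only on $(U,g)$, so $Y^Ta=O_P(1)$. Put

$$q_k=\mathbf 1_{[k]}-\frac{\sum_{i\le k}U_i}{n\bar U}\,\mathbf 1\ \in\ \mathcal C\cap U^\perp.$$

For $k\le\log n$, both $q_k-\mathbf 1_{[k]}$ and $Y^T(q_k-\mathbf 1_{[k]})$ are $\prec n^{-1/2}$. By the observation, there are $k_\pm\le\log n$, depending only on $(U,Y)$, for which $\pm Y^Tq_{k_\pm}/|q_{k_\pm}|\to\infty$ in probability.

We can thus cancel $Y^Ta$ by adding a nonnegative multiple of $q_{k_+}$ or $q_{k_-}$ of norm $o_P(1)$. Since $k_\pm$ are independent of $g$, the added vector has inner product $o_P(1)$ with $g$. Rescaling by $1+o_P(1)$ restores $e^Ta=1$. The resulting point lies in $\mathcal K'\cap Y^\perp$ and still has $H<0$.

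Apply Proposition 1 to this compact convex set, conditionally on $(U,\xi,Y)$. Letting $c\downarrow0$ there gives $P(F_1>0)\le2P(F_2>0)\to0$. Hence some strictly decreasing $a$ has $V^Ta=0$ and $U^Ta=0$. By Lemma 1(ii), $0\in\mathcal A_n^+$. ∎

**Proof of Theorem 3(ii).** Let $(b,w)=(\delta,1)$, and order the sample by $M_i$. The projections of $Y_iX_i$ onto $w^\perp$ are i.i.d., have a density there, and are independent of the margins. Let $S_k$ be their partial sums.

The margins take both signs except with probability at most $2\Phi(m)^n$. If they do and $\delta\in\mathcal A_n$, stationarity gives a nonzero $a\in\mathcal C$, after a change of sign if $w_d<0$, such that

$$a_nS_n+\sum_{k<n}(a_k-a_{k+1})S_k=0.$$

Since $S_n\ne0$, the vector $a$ is not constant. So the projections of $S_1,\dots,S_{n-1}$ onto the orthogonal complement of $S_n$ in $w^\perp$ have $0$ in their convex hull. Identify that space with $\mathbb R^{d-2}$ by an isometry depending only on $S_n$. The projected increments are exchangeable and sum to zero, and the density ensures general position. Proposition 2 bounds the probability by $2P(N_n\ge d)$. Finally, $N_n/\log n\to1$ in probability by Chebyshev's inequality. ∎

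**Proof of Theorem 4.** Order the sample by $M_i=U_i+\delta_n^TV_i$. Given the margins, the $V_i$ are independent. Their densities relative to their unconditional law are proportional to

$$\exp\{(M_i-m)\delta_n^Tv-(\delta_n^Tv)^2/2\}.$$

We have $\max_i|M_i|=O_P(\sqrt{\log n})$. Hence, for fixed $K$, the law of $(V_1,\dots,V_K)$ converges in total variation to that of $K$ independent unconditional copies.

Define $q_k$ as above with $M$ in place of $U$. Since $\bar V=O_P(n^{-1/2})$, we have $V^Tq_k=\sum_{i\le k}V_i+o_P(1)$ for $k\le K$. By the observation, the probability that $0$ is interior to $\mathrm{conv}\{V^Tq_1,\dots,V^Tq_K\}$ tends to one as $n\to\infty$ and then $K\to\infty$.

On this event, $-\sum_{k<n}V^Tq_k$ is a nonnegative combination of these $K$ vectors. So there are $p_k\ge1$ for which $a=\sum_{k<n}p_kq_k$ satisfies $V^Ta=0$. This vector is strictly decreasing and has $M^Ta=0$, which implies $U^Ta=0$. Lemma 1(ii) completes the proof. ∎
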